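# Weighted chi-square tests for Fourier inverse regression with up to $o(n^2)$ predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fourier inverse regression selects its dimension by comparing a sum of trailing eigenvalues with a weighted chi-square law. This law was derived for a fixed number $p$ of predictors and a fixed finite set of frequencies. We construct a bias-corrected statistic and bound its Kolmogorov distance from a centred weighted chi-square law. The bound assumes that linear combinations of the predictors have bounded kurtosis and that the approximating law is nondegenerate. Its constant does not depend on the number of predictors, responses or frequencies. For well-conditioned predictors with nondegenerate noise, a bounded dimension and a signal bounded away from zero, the bound vanishes whenever $p=o(n^2)$, and a multiplier method gives asymptotically exact critical values. No sparsity is needed. Under corresponding conditions, the original statistic follows its weighted chi-square law for $p=o(n^{2/3})$. In a normal linear model, that restriction is also necessary.

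**KEYWORDS** Dimension test; Fourier transform; High-dimensional data; Sufficient dimension reduction; U-statistics

## 1. Introduction

Consider the regression of $Y\in\mathbb R^q$ on $X\in\mathbb R^p$. Sufficient dimension reduction (Li 1991; Cook 1998) looks for a matrix $\beta$ with few columns such that $Y$ and $X$ are independent given $\beta^TX$. The smallest column space with this property, when it exists, is the central subspace (CS). Inverse regression approaches the CS through $\mathrm E(X\mid Y)$, and its first task is to decide how many directions this curve spans.

Fourier methods (Zhu and Zeng 2006; Zhu, Zhu and Wen 2010) avoid slicing the response. Weng and Yin (2018, Proposition 2.2) supplied a dimension test for the inverse regression version. They showed that $n$ times the sum of the trailing eigenvalues of the sample kernel matrix has a weighted chi-square limit when $p$ and the number $t$ of frequencies are fixed. Other tests for fixed $p$ include those of Bura and Yang (2011), Nordhausen, Oja and Tyler (2022), and Portier (2016), who allows a continuum of response transformations. Chen and Fang (2019) treat ranks below the hypothesised value.

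For diverging $p$, Zhu, Miao and Peng (2006) give a consistent selection criterion. Li and Hsing (2010) test the dimension through principal component scores of an elliptical predictor. Bai, Choi and Fujikoshi (2018) derive eigenvalue limits in the related MANOVA problem. Sliced inverse regression itself needs $p/n\to0$ for consistency (Lin, Zhao and Liu 2018a). The hypothesis of no signal can be tested for much larger $p$ (Zhang, Yao and Shao 2018; Lin, Zhao and Liu 2018b), but it involves no nuisance directions. We know of no published null distribution for a positive inverse regression dimension that covers $p\gg n$ under moment conditions and without sparsity.

This paper makes three contributions.

(A) For a corrected statistic, we prove a finite-sample weighted chi-square approximation under bounded kurtosis. Under the regularity condition (B) of Section 2.2, with signal bounded away from zero, it covers the whole range from fixed $p$ to $p=o(n^2)$, uniformly in $t$ and $q$.

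(B) We give critical values that are asymptotically exact in the same range. A modified test controls the level at every signal strength under condition (B).

(C) We find the range of the original statistic. Under corresponding conditions its limit law extends to $p=o(n^{2/3})$, and this order is sharp.

Several tools are borrowed. Removing the diagonal of a Gram matrix is used by Chen and Qin (2010) for testing and by Cai et al. (2021) for subspace estimation. U-centring is due to Székely and Rizzo (2014); see also Zhang (2026). Our approximation of a degenerate U-statistic follows the Lindeberg approach of Huang et al. (2023), and multiplier calibration of such statistics goes back to Dehling and Mikosch (1994). The new step is to remove the effect of the unknown leading directions, in the statistic and in its critical value, without estimating them consistently in $\mathbb R^p$.

Section 2 presents the test and its distribution. Section 3 treats standardised predictors, and Section 4 concludes. The propositions are proved in the Appendix.

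## 2. Methodology

### 2.1. Estimating the kernel matrix

Let $\nu$ be a nonrandom probability measure on $\mathbb R^q$. Frequencies drawn independently of the data are covered by conditioning. Put
$$
f(y)=\{\omega\mapsto(\cos\omega^Ty,\ \sin\omega^Ty)\}\in\mathcal H=L^2(\nu;\mathbb R^2),
$$
so that $\|f(y)\|=1$. We use matrix notation on $\mathcal H$. For matrices and operators, $\|\cdot\|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|_{\rm op}$ is the operator norm. Define
$$
Z=X-\mathrm EX,\quad F=f(Y)-\mathrm Ef(Y),\quad \Sigma=\mathrm EZZ^T,\quad K=\mathrm EFF^T,\quad \Psi=\mathrm EZF^T.
$$
The kernel matrix is $M=\Psi^T\Psi$. Let $d$ be its rank and $\lambda_1\ge\dots\ge\lambda_d$ its positive eigenvalues. If $\Sigma=I$ and $\nu$ is uniform on $t$ frequencies, $t\Psi\Psi^T$ is the kernel matrix of Weng and Yin (2018).

The range of $\Psi$ lies in the span of $\mathrm E(Z\mid Y)$. By uniqueness of Fourier transforms, the two spaces coincide if $\nu$ has full support. The usual linearity and coverage conditions make $d$ the dimension of the CS. Our results concern $d$ and use neither condition.

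Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample with $n\ge4$. Set $G_{ii}=0$ and, for $i\ne j$,
$$
G_{ij}=X_i^TX_j-\frac{\sum_{k\ne i}X_i^TX_k+\sum_{k\ne j}X_j^TX_k}{n-2}
+\frac{\sum_{k\ne l}X_k^TX_l}{(n-1)(n-2)}.
$$
This U-centred matrix has zero row sums and is unchanged by translating $X$. We estimate $M$ by
$$
\hat M=\frac1{n(n-3)}\sum_{i\ne j}G_{ij}f(Y_i)f(Y_j)^T.
$$
The estimator is unbiased and may have negative eigenvalues.

### 2.2. The approximating law and conditions

Let $P$ and $\Pi$ be the orthogonal projections onto the ranges of $M$ and $\Psi$. Put $Q=I-P$ and $\Pi_0=I-\Pi$. The variable $\zeta=\Pi_0Z(QF)^T$ has mean zero. Let $\Omega$ be its covariance operator, with eigenvalues $w_j$, and define
$$
\mathcal W=\sum_jw_j(\chi^2_{1,j}-1),\qquad
\sigma^2=\operatorname{Var}\mathcal W=2\operatorname{tr}\Omega^2,
$$
where the $\chi^2_{1,j}$ are independent chi-square variables with one degree of freedom. For $\Sigma=I$ and $t$ frequencies, $t(\mathcal W+\operatorname{tr}\Omega)$ is the limit in Weng and Yin (2018).

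Our standing assumptions are $\sigma>0$ and

**(A)** $\mathrm E(a^TZ)^4\le\kappa(a^T\Sigma a)^2$ for all $a\in\mathbb R^p$.

In asymptotic statements $\kappa$ is fixed, while $p$, $q$, $\nu$ and the distribution may depend on $n$. The approximation error is governed by
$$
s=\|\Sigma\|+\operatorname{tr}(\Pi\Sigma),\qquad
\rho=\frac s\sigma,\qquad
\varepsilon=\frac{s}{n\lambda_d},\qquad
\delta=\rho^2\varepsilon+\frac{\rho^3}{\sqrt n}.
$$
When $d=0$, put $\varepsilon=1/n$ and $\lambda_0=1$. These quantities simplify under the following optional condition.

**(B)** For a fixed $c>0$, the eigenvalues of $\Sigma$ lie in $[c,1/c]$, $d\le1/c$, $d<p$, $\|QKQ\|\ge c$, and $\operatorname{Var}(\Pi_0X\mid Y)\succeq c\Pi_0$ almost surely.

The bound on $QKQ$ holds if the $(d+1)$th eigenvalue of $K$ is at least $c$. The conditional variance may depend on $Y$. Conditioning on $Y$ shows that (B) implies $\Omega\succeq c\,\Pi_0\otimes QKQ$, and hence $\sigma^2\ge2c^4(p-d)$. Also $s\le(\sqrt p+d)/c$. Therefore $\rho$ is bounded and
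$$
\delta=O\left(\frac{\sqrt p}{n\lambda_d}+\frac1{\sqrt n}\right).\tag{1}
$$

### 2.3. Algorithm

To test $d=m$ against $d>m$ at level $\alpha\in(0,1)$, proceed as follows.

1. Find the $m$ largest positive eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ of $\hat M$. Let $\hat D$ be their diagonal matrix, and let $\hat V$ contain corresponding orthonormal eigenvectors. If there are fewer than $m$, set $\hat\lambda_m=\hat c_m=0$ and $T_m=-\infty$, and do not reject.

2. Compute
$$
a_i=\frac1{n-1}\sum_jG_{ij}f(Y_j),\qquad
\hat u_i=\hat D^{-1/2}\hat V^Ta_i,\qquad
\hat r_i=(I-\hat V\hat V^T)\{f(Y_i)-\bar f\}.
$$
Bars denote sample means. For $m=0$, take $\hat u_i=0$ and $\hat V\hat V^T=0$.

3. Form
$$
T_m=n\Big(\operatorname{tr}\hat M-\sum_{j\le m}\hat\lambda_j\Big)+\hat b_m,
\qquad \hat b_m=\frac1n\sum_i\|\hat u_i\|^2\|\hat r_i\|^2.
$$

4. With standard normal $e_i$, independent of each other and of the data, form
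$$
T_m^*=\frac1n\sum_{i\ne j}e_ie_j\hat h_{ij},\qquad
\hat h_{ij}=(G_{ij}-\hat u_i^T\hat u_j)\,\hat r_i^T\hat r_j.
$$
Reject if $T_m$ exceeds the conditional $(1-\alpha)$ quantile $\hat c_m$ of $T_m^*$.

Let $\hat d$ be the first $m=0,1,\dots$ that is not rejected. The responses enter only through
$$
f(Y_i)^Tf(Y_j)=\int\cos\{\omega^T(Y_i-Y_j)\}\,d\nu(\omega).
$$
Thus $n\times n$ matrices suffice even for continuous $\nu$.

Fitting the leading eigenvectors biases the trailing sum downwards, and $\hat b_m$ corrects this bias. For $m=d$, the products $\hat u_i^T\hat u_j$ estimate $Z_i^T\Pi Z_j$ directly. We never need a consistent estimate of $\Pi$.

### 2.4. Testing the dimension

Write $\operatorname{Kol}(U,V)=\sup_y|\Pr(U\le y)-\Pr(V\le y)|$. The following is the main result.

**Proposition 2.1.** *Assume (A) and $\sigma>0$. There is a constant $C$, depending only on $\kappa$, such that for all $n\ge4$ and all $p,q,d,\nu$,*
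$$
\operatorname{Kol}(T_d,\mathcal W)\le C\delta^{1/7}.
$$
*In particular, under (B) the distance tends to zero if $\sqrt p/(n\lambda_d)\to0$. If also $\lambda_d$ is bounded away from zero, this covers every $p=o(n^2)$.*

The positive eigenvalues may be tied or have very different sizes. The dimension $d$ may grow as long as $\delta\to0$. The law $\mathcal W$ need not be close to normal.

**Proposition 2.2.** *Assume (A) and $\sigma>0$.*

1. *If $\delta\to0$, then*
$$
\sup_y|\Pr(T_d^*\le y\mid\text{data})-\Pr(\mathcal W\le y)|\to0
$$
*in probability. Moreover, $\Pr(T_d>\hat c_d)\to\alpha$, $\Pr(\hat d<d)\to0$ and $\Pr(\hat d=d)\to1-\alpha$.*

2. *Fix $m\ge1$ and a sequence $\ell_n\to\infty$, and suppose $\rho$ is bounded. Put $\hat s=\|G\|/n$, and reject only if both $T_m>\hat c_m$ and $n\hat\lambda_m>\ell_n\hat s$. If $d\le m$, the upper limit of the rejection probability is at most $\alpha$, with no restriction on $p$ or on the signal strength. If $\ell_n\varepsilon\to0$, the rejection probability tends to $\alpha$ when $d=m$ and to one when $d>m$.*

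**Remark.** A wider range than (1) would be of little use, as the classical second-moment argument shows (Ingster and Suslina 2003; compare Lin, Zhao and Liu 2018b). Fix $d\ge1$, $\nu$ and the law of $Y$. Suppose $K$ has eigenvalues $k_1\ge\dots\ge k_{d+1}>0$ with orthonormal eigenvectors $v_j$, and put $\phi_j=k_j^{-1/2}v_j^TF$. Let $X$ be $(\phi_1,\dots,\phi_{d-1},a\phi_du^T)^T$ plus independent $N(0,I_p)$ noise, where $0\le a\le1$, $p'=p-d+1$ and $u\in\{\pm p'^{-1/2}\}^{p'}$.

The dimension is $d-1$ when $a=0$. Otherwise it is $d$, with $\lambda_d=a^2k_d$. Average the likelihood ratio over uniform $u$. Given the responses, its null second moment is
$$
\cosh^{p'}\Big\{\frac{a^2}{p'}\sum_i\phi_d(Y_i)^2\Big\}
\le\exp\Big(\frac{8n^2\lambda_d^2}{k_d^4p'}\Big).
$$
Thus, if $n\lambda_d/\sqrt p\to0$, the average power of any test exceeds its size by at most $o(1)$.

## 3. Standardised predictors

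In this section $\Sigma$ is nonsingular, and $\Omega,\mathcal W,\sigma,\rho,\lambda_d,\delta$ refer to the predictor $\Sigma^{-1/2}X$.

### 3.1. Range of the original statistic

Let $\hat\Sigma$ and $\hat\Psi$ be the sample covariance and cross-covariance, with divisor $n$. Let $\hat\Lambda_d$ be $n$ times the sum of all but the $d$ largest eigenvalues of $\hat\Psi^T\hat\Sigma^{-1}\hat\Psi$. Apart from the factor $t$, this is the statistic of Weng and Yin (2018).

**Proposition 3.1.**

1. *Assume (A), and let $d$ and $\rho$ be bounded. If $p^{3/2}/(n\lambda_d)\to0$, then*
$$
\operatorname{Kol}(\hat\Lambda_d,\ \mathcal W+\operatorname{tr}\Omega)\to0.\tag{2}
$$

2. *Let $X\sim N(0,I_p)$ with $2\le p\le n-2$. Let $Y$ be the first coordinate of $X$ plus independent $N(0,\tau^2)$ noise, with $\tau$ fixed. Let $\nu$ be uniform on a fixed finite set having at least two distinct nonzero absolute values. Then $d=1$. If $p^{3/2}/n\to\gamma\in(0,\infty)$, then*
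$$
\frac{\hat\Lambda_1-\operatorname{tr}\Omega}{\sigma}\Rightarrow N(-c_0\gamma,1),
\qquad c_0=\frac{\|QKv\|^2}{\sqrt2\,\lambda_1\|QKQ\|}>0,
$$
*where $v$ is the leading unit eigenvector of $M$. If $p^{3/2}/n\to\infty$, the left side tends to $-\infty$ in probability. In this model, (2) holds if and only if $p=o(n^{2/3})$.*

Part 1 contains the limit theorem of Weng and Yin (2018) for every fixed distribution with finite fourth moments and $\Omega\ne0$. The model in Part 2 satisfies (A) and (B) with fixed $\lambda_1$. There the original approximation fails at order $n^{2/3}$, while that for $T_1$ holds throughout $p=o(n^2)$.

### 3.2. An affine invariant version

The statistic $T_m$ depends on the scaling of the predictors. An independent pilot sample restores affine invariance. By splitting the data, this covers $p$ up to a constant fraction of the sample size.

**Proposition 3.2.** *Assume (A), bounded $d$ and $\delta\to0$. Let $\hat\Sigma_0$ be the covariance matrix of an independent sample of $n_0\to\infty$ predictors. Suppose $n_0\ge C_0p$, where $C_0$ is a sufficiently large constant depending only on $\kappa$. The algorithm applied to $\hat\Sigma_0^{-1/2}X_i$ is affine invariant and satisfies $\Pr(T_d>\hat c_d)\to\alpha$ and $\Pr(\hat d=d)\to1-\alpha$.*

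## 4. Discussion

Weighted chi-square inference on the inverse regression dimension remains available when the predictors far outnumber the observations, provided the statistic is corrected. Some loss of invariance is unavoidable there. For $p\ge n-1$, any two samples of $n$ affinely independent predictors are affinely equivalent.

We do not claim that the exponent $1/7$ is optimal, and we have not studied the test numerically. Proposition 3.1 concerns population weights and does not cover the scaled or adjusted statistics with estimated weights. An extension to the partial central subspace would require centring within groups and is not proved here.

## Appendix

Constants $C$ depend only on $\kappa$. Put
$$
g_{ij}=Z_i^TZ_j,\qquad r_i=QF_i,\qquad
h_{ij}=\langle\zeta_i,\zeta_j\rangle=(Z_i^T\Pi_0Z_j)\,r_i^Tr_j,\qquad
H=\frac1n\sum_{i\ne j}h_{ij}.
$$
For $B\succeq0$, condition (A) and Minkowski's inequality give $\mathrm E(Z^TBZ)^2\le\kappa\{\operatorname{tr}(B\Sigma)\}^2$. Conditioning on $Z_2$ then gives, for any orthogonal projection $J$,
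$$
\mathrm E(Z_1^TJZ_2)^2\le\|\Sigma\|^2,\qquad
\mathrm E(Z_1^TJZ_2)^4\le\kappa^2\|\Sigma\|^4.\tag{A1}
$$
We have $\|F\|\le2$ and $\mathrm E\|F\|^2\le1$. Hence $\sigma^2=2\mathrm Eh_{12}^2\le32s^2$, $\mathrm Eh_{12}^4\le Cs^4$, and $\operatorname{tr}M=\mathrm E(g_{12}F_1^TF_2)\le s$. In particular,
$$
\rho^2\ge1/32,\qquad 1/n\le\varepsilon\le32\delta.\tag{A2}
$$

Call a function of $k\le4$ observations *degenerate* if integrating out any one of them gives zero. Its average over distinct $k$-tuples has second moment at most $Cn^{-k}$ times that of the function, because terms with different index sets are orthogonal.

Write $\operatorname{tr}_dB$ for the trace of $B$ minus its $d$ largest eigenvalues.

**Lemma A.1.** *Let $M\succeq0$ have rank $d\ge1$, smallest positive eigenvalue $\lambda$ and range projection $P=I-Q$. Let $N=PN$, $L=M^{1/2}+N$ and $B=L^TL+R$, where $R$ is symmetric of finite rank. Suppose*
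$$
\theta=\|N\|/\sqrt\lambda+\|R\|/\lambda\le1/4.
$$
*Let $\hat D,\hat V$ contain the $d$ leading eigenvalues and eigenvectors of $B$. Then $\hat D\succeq(\lambda/2)I$, and*
$$
|\operatorname{tr}_dB-\operatorname{tr}(QR)|\le2\theta\|R\|,\qquad
\|\hat V\hat V^T-P\|\le4\theta,\qquad
\|M^{1/2}\hat V\hat D^{-1/2}-O\|_{\rm op}\le2\theta
$$
*for some isometry $O$ from $\mathbb R^d$ onto the range of $P$.*

**Proof.** Put $a=\|N\|/\sqrt\lambda$ and $b=\|R\|/\lambda$. The operator $L$ has rank $d$, and its $d$th singular value is at least $(1-a)\sqrt\lambda$. By Weyl's inequality, the $d$th eigenvalue of $B$ is at least $\{(1-a)^2-b\}\lambda\ge\lambda/2$.

Let $P_0$ project onto the range of $L^T$. Since $LQ=NQ$,
$$
\|P_0-P\|=\sqrt2\,\|QP_0\|\le\sqrt2\,a/(1-a)\le2a.
$$
For a rank-$d$ orthogonal projection $P'$, put $z=\|P'-P_0\|$. Then
$$
\operatorname{tr}\{(I-P')B\}-\operatorname{tr}\{(I-P_0)R\}
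=\|L(I-P')\|^2+\operatorname{tr}\{(P_0-P')R\}
\ge\lambda z^2/4-\|R\|z.
$$
The left side vanishes at $P_0$. By Ky Fan's principle it is minimised at $\hat V\hat V^T$. Its minimum therefore lies in $[-b\|R\|,0]$, and the minimiser has $z\le4b$. Together with $\|P_0-P\|\le2a$, this proves the first two displayed bounds.

Finally, $A=L\hat V\hat D^{-1/2}$ maps into the range of $P$ and satisfies $\|A^TA-I\|_{\rm op}\le2b<1$. Its polar factor $O$ satisfies $\|A-O\|_{\rm op}\le2b$. Also $\|N\hat V\hat D^{-1/2}\|\le\sqrt2a$, which proves the third bound. ∎

**Lemma A.2.** *Let $H^*$ and $H^{**}$ be versions of $n^{-1}\sum_{i\ne j}e_ie_jh_{ij}$ with the same data and independent sets of multipliers. Let $\mathcal W'$ be an independent copy of $\mathcal W$. If the partial derivatives of $\varphi$ of orders one to three are bounded by $b$, then*
$$
|\mathrm E\varphi(H^*/\sigma,H^{**}/\sigma)-\mathrm E\varphi(\mathcal W/\sigma,\mathcal W'/\sigma)|
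\le Cb\rho^3/\sqrt n.\tag{A3}
$$
*Moreover, for all $a>0$,*
$$
\sup_y\Pr(|\mathcal W/\sigma-y|\le a)\le C\sqrt a,\qquad
\operatorname{Kol}(H,\mathcal W)\le C\delta^{1/7}.\tag{A4}
$$

**Proof.** Replace the pairs $(e_i\zeta_i,e_i'\zeta_i)$, one at a time, by pairs $(\gamma_i,\gamma_i')$ of independent $N(0,\Omega)$ variables. The pairs have the same mean and covariance. Both statistics are affine in the pair being replaced, so Taylor terms up to order two have equal expectations.

If $x$ is distributed as $\zeta$, $e\zeta$ or $\gamma$, then $\mathrm E\langle x,A\rangle^4\le3\mathrm E\langle\zeta,A\rangle^4$ for every fixed $A$. Thus independent variables $x_i$ of these types satisfy $\mathrm E\langle x_i,x_j\rangle^4\le Cs^4$. Conditioning on $x_i$ gives
$$
\mathrm E\Big(\sum_{j\ne i}\langle x_i,x_j\rangle\Big)^4\le Cn^2s^4.
$$
Each Taylor remainder therefore has mean absolute value at most $Cb\rho^3n^{-3/2}$.

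After all replacements, the first statistic is $\|n^{-1/2}\sum_i\gamma_i\|^2-n^{-1}\sum_i\|\gamma_i\|^2$. It differs from a copy of $\mathcal W$ by a centred variable of variance $\sigma^2/n$. The second statistic is an independent copy of the first. This proves (A3). The same argument gives the univariate version of (A3) for $H$.

The characteristic function $\phi$ of $\mathcal W/\sigma$ satisfies
$$
|\phi(u)|=\prod_j(1+4w_j^2u^2/\sigma^2)^{-1/4}\le(1+2u^2)^{-1/4}.
$$
Esseen's inequality (Petrov 1995, Chapter 1) bounds the probability of an interval of length $2a$ by $Ca\int_{-1/a}^{1/a}|\phi(u)|\,du$. This gives the first part of (A4). Smoothing indicators over intervals of length $a\le1$ now yields $\operatorname{Kol}(H,\mathcal W)\le C(a^{-3}\delta+\sqrt a)$. Take $a=\delta^{2/7}$ if $\delta\le1$. Otherwise the bound is trivial. ∎

**Proof of Proposition 2.1.**

*Step 1: decomposition of $\hat M$.* Put $\xi_i=Z_iF_i^T-\Psi$, $\eta_{ij}=(Z_iF_j^T+Z_jF_i^T)/2$, and
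$$
A_{ij}=\tfrac12(Z_i-Z_j)(F_i-F_j)^T=\Psi+\tfrac12(\xi_i+\xi_j)-\eta_{ij}.
$$
For fixed $i\ne k$, summing $(Z_i-Z_j)^T(Z_k-Z_l)$ over distinct $j,l\notin\{i,k\}$ gives $(n-1)(n-2)G_{ik}$. By symmetry, $\hat M$ is therefore the average of $A_{ij}^TA_{kl}$ over distinct quadruples. Expanding the product gives
$$
\hat M=M+\Psi^T\Delta+\Delta^T\Psi+U+U',\qquad
\Delta=\bar\xi-\bar\eta,\qquad
U=\frac1{n(n-1)}\sum_{i\ne j}\xi_i^T\xi_j.
$$
Here $\bar\eta$ averages over distinct pairs, and $U'$ collects degenerate averages of orders three and four.

Up to constant factors, the kernels in $U$ and $U'$ are orthogonal Hoeffding components of $A_{12}^TA_{34}$. Both $\|A_{12}^TA_{34}\|$ and $|\operatorname{tr}(QA_{12}^TA_{34})|$ are at most $|(Z_1-Z_2)^T(Z_3-Z_4)|$, whose second moment is $4\|\Sigma\|^2$. Hence
$$
\mathrm E\|U\|^2\le Cs^2/n^2,\qquad
\mathrm E\|U'\|^2+\mathrm E\{\operatorname{tr}(QU')\}^2\le Cs^2/n^3.
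$$

Write $\Psi=\Gamma M^{1/2}$, where $\Gamma^T\Gamma=P$ and $\Gamma\Gamma^T=\Pi$. With $N=\Gamma^T\Delta$ and $R=U+U'-N^TN$,
$$
\hat M=(M^{1/2}+N)^T(M^{1/2}+N)+R.\tag{A5}
$$
Since $\mathrm E\|\Pi Z\|^2\le s$, we have $\mathrm E\|\Gamma^T\bar\xi\|^2\le4s/n$ and $\mathrm E\|\Gamma^T\bar\eta\|^2\le Cs/n^2$. Thus
$$
\mathrm E\|N\|^2+\mathrm E\|R\|\le Cs/n.\tag{A6}
$$

*Step 2: the trailing trace.* Put $\chi_i=\Pi Z_ir_i^T$ and $b=n^{-1}\sum_i\|\chi_i\|^2$. Then $\xi_iQ=\zeta_i+\chi_i$, and the two summands have orthogonal ranges. Hence
$$
n\operatorname{tr}(QU)=\frac1{n-1}\sum_{i\ne j}\{h_{ij}+\langle\chi_i,\chi_j\rangle\},\qquad
n\|\Gamma^T\bar\xi Q\|^2=b+\frac1n\sum_{i\ne j}\langle\chi_i,\chi_j\rangle.
$$
Replacing $1/(n-1)$ by $1/n$ in the first expression costs at most $Cs/n$ in $L^1$. By Cauchy–Schwarz, replacing $\Gamma^T\bar\xi$ by $N$ in the second costs at most $Cs/\sqrt n$. The off-diagonal terms in $\chi$ cancel on subtraction, so
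$$
\mathrm E|n\operatorname{tr}(QR)+b-H|\le Cs/\sqrt n.\tag{A7}
$$

*Step 3: the vectors $a_i$.* The sums $\sum_{j\ne i}g_{ij}$ and $\sum_{k\ne l}g_{kl}$ have second moments $(n-1)\|\Sigma\|^2$ and $2n(n-1)\|\Sigma\|^2$. Translation invariance of $G$ therefore gives
$$
\mathrm E(G_{ij}-g_{ij})^2\le C\|\Sigma\|^2/n,\qquad i\ne j.\tag{A8}
$$
Because the rows of $G$ sum to zero, $a_i=(n-1)^{-1}\sum_{j\ne i}G_{ij}F_j$. Given $Z_i$, the variables $g_{ij}F_j$, $j\ne i$, are independent with mean $\Psi^TZ_i$. Their unconditional second moments are at most $4s^2$. Combining this with (A8),
$$
\mathrm E\|a_i-\Psi^TZ_i\|^2\le Cs^2/n.\tag{A9}
$$

*Step 4: the correction.* Let $x\ge1$ satisfy $x\varepsilon\le1/64$. By Markov's inequality, the following all hold on an event $\mathcal A_x$ of probability at least $1-C/x$:
$$
\begin{gathered}
n\|N\|^2+n\|R\|+\frac1n\sum_i\|\Pi Z_i\|^2\le xs,\qquad
\|\bar F\|^2\le\frac xn,\qquad
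|n\operatorname{tr}(QR)+b-H|\le\frac{xs}{\sqrt n},\\
\frac1n\sum_i\|a_i-\Psi^TZ_i\|^2+\frac1{n^2}\sum_{i\ne j}(G_{ij}-g_{ij})^2\le\frac{xs^2}n,\qquad
\frac1{n^2}\sum_{i\ne j}\{G_{ij}^2+(Z_i^T\Pi_0Z_j)^2\}\le xs^2.
\end{gathered}
$$
Work on this event, with $m=d$. If $d\ge1$, Lemma A.1 applies to (A5) with $\theta\le2\sqrt{x\varepsilon}$. Define $u_i=O^T\Gamma^TZ_i$. Then $u_i^Tu_j=Z_i^T\Pi Z_j$, and
$$
\|\hat u_i-u_i\|\le2\theta\|\Pi Z_i\|+(2/\lambda_d)^{1/2}\|a_i-\Psi^TZ_i\|,\qquad
\|\hat r_i-r_i\|\le8\theta+\|\bar F\|.
$$
Using $\varepsilon\ge1/n$, we obtain
$$
\frac1n\sum_i\|\hat u_i-u_i\|^2\le Cx^2\varepsilon s,\qquad
\frac1n\sum_i(\|\hat u_i\|^2+\|u_i\|^2)\le Cxs,\qquad
\max_i\|\hat r_i-r_i\|\le C\sqrt{x\varepsilon}.\tag{A10}
$$
Since $\|\hat r_i\|,\|r_i\|\le2$, Cauchy–Schwarz gives $|\hat b_d-b|\le Cx^{3/2}s\sqrt\varepsilon$. Lemma A.1 gives the same bound for $n|\operatorname{tr}_d\hat M-\operatorname{tr}(QR)|$. Therefore
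$$
|T_d-H|\le Cx^{3/2}s\sqrt\varepsilon\quad\text{on }\mathcal A_x.\tag{A11}
$$
If $d=0$, then $\hat M=R$ and $b=\hat b_0=0$. Taking $u_i=0$, both (A10) and (A11) hold directly.

We may assume that $\delta$ is below a small absolute constant. Choose $x=\delta^{-1/7}$, which is admissible by (A2). Then $|T_d-H|/\sigma\le C\delta^{2/7}$ outside an event of probability at most $C\delta^{1/7}$. The bound follows from (A4), and the final assertions follow from (1). ∎

**Proof of Proposition 2.2.** *Part 1.* For $m=d$ and $i\ne j$,
$$
\hat h_{ij}-h_{ij}
=\{G_{ij}-g_{ij}-(\hat u_i^T\hat u_j-u_i^Tu_j)\}\hat r_i^T\hat r_j
+(Z_i^T\Pi_0Z_j)(\hat r_i^T\hat r_j-r_i^Tr_j).
$$
On $\mathcal A_x$, (A10) gives $n^{-2}\sum_{i\ne j}(\hat h_{ij}-h_{ij})^2\le Cx^3s^2\varepsilon$. With common multipliers, it follows that
$$
\mathrm E\{(T_d^*-H^*)^2\mid\text{data}\}=O_p(s^2\varepsilon)=o_p(\sigma^2).
$$

Let $\varphi$ be a fixed smoothed indicator of a half-line. Apply (A3) to $\varphi(y)$ and to $\varphi(y)\varphi(y')$. Since $H^*$ and $H^{**}$ are conditionally independent, this shows that
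$$
\mathrm E\{\varphi(H^*/\sigma)\mid\text{data}\}-\mathrm E\varphi(\mathcal W/\sigma)\to0
$$
in $L^2$. The same convergence holds in probability with $T_d^*$ in place of $H^*$. The variables $\mathcal W/\sigma$ have mean zero and variance one, and their distribution functions are equicontinuous by (A4). A finite grid of smoothed indicators therefore gives uniform convergence.

Let $F_n$ be the continuous distribution function of $\mathcal W$. We now have $F_n(\hat c_d)\to1-\alpha$ in probability. By Proposition 2.1, $F_n(T_d)$ converges to the uniform law. Hence $\Pr(T_d>\hat c_d)\to\alpha$.

With probability tending to one, simultaneously for all $m<d$,
$$
T_m\ge n\hat\lambda_d+T_d-\hat b_d\ge\frac{s}{2\varepsilon}-O_p(s).
$$
For $m<d$, the vector $\hat u_i$ is a subvector of its version $\hat u_i^{(d)}$ for $m=d$. The conditional variance of every such $T_m^*$ is thus at most
$$
C\Big\{\frac{\|G\|^2}{n^2}+\Big(\frac1n\sum_i\|\hat u_i^{(d)}\|^2\Big)^2\Big\}=O_p(s^2).
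$$
Chebyshev's inequality bounds all $\hat c_m$, $m<d$, above by a single $O_p(s)$ variable. Since $\varepsilon\to0$, all $m<d$ are rejected with probability tending to one. This proves the claims about $\hat d$.

*Part 2.* By (A1), $n^{-2}\sum_{i\ne j}g_{ij}^2$ has mean $(1-1/n)\|\Sigma\|^2$ and variance at most $C\|\Sigma\|^4/n$. With (A8), this gives $\hat s/\|\Sigma\|\to1$ in probability.

Suppose $d\le m$. Then $s\le(1+\sqrt m)\|\Sigma\|$. Put $\lambda_m=0$ if $d<m$. Every subsequence has a further subsequence along which either $d=m$ and $\varepsilon\to0$, or $n\lambda_m=O(s)$. In the first case Part 1 applies. In the second, (A5), (A6) and Weyl's inequality give
$$
\hat\lambda_m\le(\sqrt{\lambda_m}+\|N\|)^2+\|R\|=O_p(s/n),
$$
so $\Pr(n\hat\lambda_m>\ell_n\hat s)\to0$. This proves level control.

If $d\ge m$ and $\ell_n\varepsilon\to0$, then $n\hat\lambda_m\ge s/(2\varepsilon)>\ell_n\hat s$ with probability tending to one. Part 1 gives the remaining claims. ∎

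The last two proofs use Oliveira (2013, Theorem 3.1). Let $A_i$ be i.i.d. positive semidefinite $k\times k$ matrices satisfying $\mathrm E(v^TA_1v)^2\le h^2(v^T\mathrm EA_1v)^2$ for all $v$, with $h>1$. For an absolute constant $c_1$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,
$$
\bar A\succeq\Big\{1-c_1h\sqrt{\{k+2\log(2/\eta)\}/n}\Big\}\mathrm EA_1.\tag{A12}
$$
When $\Sigma=I$, apply this to the outer products of $(1,Z_i^T)^T$ and minimise the quadratic form over its first coordinate. This gives $\Pr(\hat\Sigma\succeq I/2)\to1$ if $n\to\infty$ and $n\ge C_0p$.

**Proof of Proposition 3.1, Part 1.** By affine invariance, take $\Sigma=I$. Bessel's inequality gives $\lambda_d\le1$, so $p^{3/2}/n\to0$. Also $\sqrt p=O(\sigma)$. By (A4), it suffices to prove
$$
\hat\Lambda_d=H+\operatorname{tr}\Omega+o_p(\sqrt p).\tag{A13}
$$

*Step 1: removing the leading directions.* Let the columns of $\Gamma_1$ and $\Gamma_0$ be orthonormal bases for the ranges of $\Pi$ and $\Pi_0$. In this proof put $\Delta=\hat\Psi-\Psi=\bar\xi-\bar Z\bar F^T$. Second-moment bounds give
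$$
\|\Delta\|^2=O_p(p/n),\qquad
\|\Gamma_1^T\Delta\|^2=O_p(1/n),\qquad
\|\Gamma_1^T(\hat\Sigma-I)\|^2=O_p(p/n).
$$
The last uses $\mathrm E\|\Pi Z\|^2\|Z\|^2\le\kappa dp$. With probability tending to one, $\hat\Sigma\succeq I/2$ and
$$
\Gamma_1^T\hat\Sigma^{-1}\Gamma_1\succeq(\Gamma_1^T\hat\Sigma\Gamma_1)^{-1}\succeq I/2.
$$

Take the polar decomposition $\hat\Sigma^{-1/2}\Psi=\tilde\Gamma\tilde M^{1/2}$. The operator $\tilde M$ has range projection $P$, and its positive eigenvalues are at least $\lambda_d/2$. The columns of $\hat\Sigma^{1/2}\Gamma_0$ span the orthogonal complement of the range of $\tilde\Gamma$. Hence
$$
\hat\Psi^T\hat\Sigma^{-1}\hat\Psi=(\tilde M^{1/2}+N)^T(\tilde M^{1/2}+N)+R,
$$
where now
$$
N=\tilde\Gamma^T\hat\Sigma^{-1/2}\Delta,\qquad
R=\Delta^T\Gamma_0(\Gamma_0^T\hat\Sigma\Gamma_0)^{-1}\Gamma_0^T\Delta.
$$
Thus $\|R\|=O_p(p/n)$. The identity $\hat\Sigma^{-1}=I-(\hat\Sigma-I)\hat\Sigma^{-1}$ gives
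$$
\|N\|\le\sqrt2\,\|\Gamma_1^T\hat\Sigma^{-1}\Delta\|=O_p(n^{-1/2}+p/n).
$$
By Lemma A.1,
$$
\hat\Lambda_d-n\operatorname{tr}(QR)
=O_p\Big(\frac p{\sqrt{n\lambda_d}}+\frac{p^2}{n\lambda_d}\Big)=o_p(\sqrt p).\tag{A14}
$$
For $d=0$ the left side is zero.

*Step 2: removing the sample covariance.* Put $z_i=(1,Z_i^T\Gamma_0)^T$, $y_i=z_ir_i^T$ and $S=n^{-1}\sum_iz_iz_i^T$. Then $\mathrm Ey_i=0$, $\mathrm Ez_iz_i^T=I$, $\mathrm E(a^Tz_i)^4\le C\|a\|^4$ and $\mathrm E\|z_i\|^4\le Cp^2$. The least squares identity for regression with an intercept gives
$$
n\operatorname{tr}(QR)=n\langle\bar y,S^{-1}\bar y\rangle-n\|\bar r\|^2
=n\|\bar\zeta\|^2+n\langle\bar y,(S^{-1}-I)\bar y\rangle.\tag{A15}
$$
We show that the last term is $O_p(p/\sqrt n+p^2/n)$.

Let $I_i=1\{\|z_i\|^2\le n\}$, $S'=n^{-1}\sum_iI_iz_iz_i^T$ and $J=I-\mathrm ES'$. By Cauchy–Schwarz, $\|J\|_{\rm op}\le C\Pr(I_1=0)^{1/2}\le Cp/n$. Thus (A12) gives $S'\succeq I/2$ with probability tending to one. On that event, $2I-S\preceq S^{-1}\preceq S'^{-1}$ implies
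$$
-(S'-I)-(S-S')\preceq S^{-1}-I\preceq-(S'-I)+2(S'-I)^2.\tag{A16}
$$

Given observation $i$, the second moment of $z_i^T\bar y$ is at most $4\|z_i\|^4/n^2+4\|z_i\|^2/n$. When $I_i=0$, this is at most $8\|z_i\|^4/n^2$. Hence
$$
\mathrm E\,n\langle\bar y,(S-S')\bar y\rangle\le Cp^2/n.
$$

Write $S'-I=\bar D-J$, where $D_i=I_iz_iz_i^T-(I-J)$ is centred. Since $n\|\bar y\|^2=O_p(p)$, both $n\langle\bar y,J\bar y\rangle$ and $n\|J\bar y\|^2$ are $O_p(p^2/n)$. Put $c_i=D_iy_i$. For fixed $A$ of the appropriate size,
$$
\mathrm E\|Ay_1\|^2\le4\|A\|^2,\qquad \mathrm E\langle A,y_1\rangle^2\le4\|A\|^2.
$$
Moreover,
$$
\mathrm E\|D_1\|^2\le Cp^2,\qquad
\mathrm E\|c_1\|^2\le Cnp^2,\qquad
\|\mathrm Ec_1\|^2\le Cp^2.
$$
The second bound uses $I_1\|z_1\|^6\le n\|z_1\|^4$. The third is Bessel's inequality applied to $\mathrm Ec_1=\mathrm E\{z_1(I_1\|z_1\|^2r_1)^T\}$.

In the expansion $\bar D\bar y=n^{-2}\sum_{i\ne j}D_iy_j+n^{-2}\sum_ic_i$, the first sum is degenerate. The preceding bounds give $n\mathrm E\|\bar D\bar y\|^2\le Cp^2/n$.

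It remains to bound $n\langle\bar y,\bar D\bar y\rangle=n^{-2}\sum_{i,j,l}\langle y_i,D_jy_l\rangle$. Split the sum into four parts.

- Distinct indices give a degenerate sum with second moment at most $Cp^2/n$.
- If $i=l\ne j$, then, given observation $i$, the terms are independent and centred, with variance at most $C\|z_i\|^4$. This part has $L^1$ norm at most $Cp/\sqrt n$.
- If $j$ equals exactly one of $i,l$, the contribution is $2n^{-2}\sum_{i\ne j}\langle y_i,c_j\rangle$. Splitting $c_j=\mathrm Ec_1+(c_j-\mathrm Ec_1)$ gives a sum of independent centred variables and a degenerate sum. Each has second moment at most $Cp^2/n$.
- Equal indices contribute at most $Cp^2/n$ in $L^1$.

By (A16), the last term in (A15) is $O_p(p/\sqrt n+p^2/n)=o_p(\sqrt p)$. Finally,
$$
n\|\bar\zeta\|^2=H+\frac1n\sum_i\|\zeta_i\|^2=H+\operatorname{tr}\Omega+O_p(p/\sqrt n).
$$
Together with (A14), this proves (A13). ∎

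**Proof of Proposition 3.1, Part 2.** Only the first row $\psi^T$ of $\Psi$ is nonzero. Put $w=1+\tau^2$. The cosine coordinates of $\psi$ vanish, and its sine coordinate at $\omega$ is $\omega e^{-w\omega^2/2}$. Thus $d=1$, $\lambda_1=\|\psi\|^2$ and $v=\psi/\|\psi\|$. Also
$$
\mathrm E\{\sin(\omega Y)\sin(\omega'Y)\}=e^{-w(\omega^2+\omega'^2)/2}\sinh(w\omega\omega').
$$
At $\omega\ne0$, the ratio of the sine coordinates of $K\psi$ and $\psi$ is therefore
$$
\int\omega'e^{-w\omega'^2}\frac{\sinh(w\omega\omega')}{\omega}\,d\nu(\omega').
$$
This is strictly increasing in $|\omega|$. Hence $QKv\ne0$, and $QKQ\ne0$ because $K\succeq0$. Independence gives $\Omega=\Pi_0\otimes QKQ$, so
$$
\operatorname{tr}\Omega=(p-1)\operatorname{tr}(QK),\qquad
\sigma^2=2(p-1)\|QKQ\|^2.
$$
In particular, $\rho$ is bounded, and Part 1 applies when $p=o(n^{2/3})$.

Now let $p^{3/2}/n\to\gamma\in(0,\infty]$, so that $p\to\infty$. Identify $\mathcal H$ with $\mathbb R^k$, where $k$ is fixed. Splitting the regression sum of squares after the first predictor gives
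$$
B:=n\hat\Psi^T\hat\Sigma^{-1}\hat\Psi=aa^T+S,\qquad
a/\sqrt n=\psi+O_p(n^{-1/2}).
$$
Here $S=\mathbf R^T\mathbf P\mathbf R$, and $\mathbf R$ is the residual matrix from regressing the features on the intercept and first predictor. Given that predictor and the responses, $\mathbf P$ is a uniformly distributed projection of rank $p-1$ in the residual space of dimension $n-2$. Moreover,
$$
\hat K:=\mathbf R^T\mathbf R/(n-2)=K-\psi\psi^T+O_p(n^{-1/2}).
$$

Write $\mathbf R$ as an orthonormal $k$-frame times $\{(n-2)\hat K\}^{1/2}$. By rotation invariance, we may fix the projection and generate the frame by orthonormalising a Gaussian matrix. Jointly with $(a,\hat K)$, the matrix $S$ can thus be represented as
$$
\hat K^{1/2}\Big(\frac{W}{n-2}\Big)^{-1/2}W_1\Big(\frac{W}{n-2}\Big)^{-1/2}\hat K^{1/2}
=\hat K^{1/2}W_1\hat K^{1/2}+O_p(p/\sqrt n).
$$
The matrices $W_1$ and $W-W_1$ are independent standard $k\times k$ Wishart matrices with $p-1$ and $n-p-1$ degrees of freedom, independent of $(a,\hat K)$.

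Put $\hat v=a/\|a\|$ and $\hat Q=I-\hat v\hat v^T$. The central limit theorem for $W_1$ gives
$$
\operatorname{tr}(\hat QS)=\operatorname{tr}\Omega+\sigma N_n+O_p(p/\sqrt n),\qquad N_n\Rightarrow N(0,1).
$$
Let $\mu$ be the largest eigenvalue of $B$, and set
$$
b_0=\hat v^TB\hat v=\|a\|^2+O_p(p),\qquad
b_1=\|\hat QS\hat v\|=p\{\|QKv\|+o_p(1)\}.
$$
Then $\hat\Lambda_1=\operatorname{tr}(\hat QS)-(\mu-b_0)$, and
$$
\frac{b_1^2}{b_0}\le\mu-b_0\le\frac{b_1^2}{b_0-\|S\|_{\rm op}}.
$$
The lower bound follows from $\hat v^TB^2\hat v\le\mu\,\hat v^TB\hat v$. The upper bound, valid when its denominator is positive, follows from the Schur complement equation for $\mu$.

If $\gamma<\infty$, then $p=o(n)$, and the two bounds give $(\mu-b_0)/\sigma\to c_0\gamma$ in probability. If $\gamma=\infty$, then $b_0=O_p(n)$, and the lower bound gives $(\mu-b_0)/\sigma\to\infty$. In that case $p/\sqrt n=O(\sigma)$, so the remaining terms are bounded in probability after division by $\sigma$. This proves both limits.

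Since $\mathcal W/\sigma\Rightarrow N(0,1)$ as $p\to\infty$, (2) fails in either case. Passing to subsequences proves necessity. ∎

**Proof of Proposition 3.2.** The algorithm depends on the predictors only through the U-centred products $X_i^T\hat\Sigma_0^{-1}X_j$, which are affine invariant. Take $\Sigma=I$, condition on the pilot sample, and use primes for the parameters of $\hat\Sigma_0^{-1/2}X$. The transformation leaves $\kappa$, $d$ and $P$ unchanged.

By (A12), $\hat\Sigma_0\succeq I/2$ with probability tending to one, and then $s'\le2s$. Let $\Gamma_1,\Gamma_0$ be as in the proof of Proposition 3.1. For $d\ge1$,
$$
\lambda_d/\lambda_d'\le\|\Gamma_1^T\hat\Sigma_0\Gamma_1\|_{\rm op}=O_p(1),
$$
because the expected trace of this matrix is at most $d$.

Identify $\zeta$ with $\Gamma_0^TZ(QF)^T$, and let $A$ denote left multiplication by $\Gamma_0^T\hat\Sigma_0\Gamma_0$. The transformed kernel is $\langle\zeta_1,A^{-1}\zeta_2\rangle$, so $\sigma'^2=2\|\Omega^{1/2}A^{-1}\Omega^{1/2}\|^2$. Two applications of Cauchy–Schwarz give
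$$
(\operatorname{tr}\Omega^2)^2\le\operatorname{tr}(\Omega^2A)\operatorname{tr}(\Omega^2A^{-1})
\le\operatorname{tr}(\Omega^2A)\,\sigma\sigma'/2.
$$
Hence $\sigma/\sigma'\le\operatorname{tr}(\Omega^2A)/\operatorname{tr}\Omega^2$. This ratio has expectation at most one, since $\mathrm E\hat\Sigma_0\preceq I$.

It follows that $\rho'=O_p(\rho)$ and $\varepsilon'=O_p(\varepsilon)$, so $\delta'\to0$ in probability. Every subsequence has a further subsequence along which this convergence is almost sure. Apply Proposition 2.2 conditionally along that subsequence, and conclude by bounded convergence. ∎
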